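# Minimax Rates for Simultaneous Batch Adjustment with Unknown Subtypes in Random Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Batches of expression data usually differ in their mix of biological subtypes as well as in technical effects, and an adjustment should remove only the latter. We study how accurately this can be done when $K$ batches of size $n$ carry additive effects and are mixtures of $L\ge2$ unlabeled subtypes, with $K$ and $L$ fixed. The subtype distributions are arbitrary apart from one moment bound. The unobserved proportions are drawn from a known continuous positive density, and error is measured at a fixed, sufficiently high confidence level. For $L<K<2L$ we show that the minimax error has exact order $n^{-1/(2m)}$, where $m=L+\lceil L/(K-L)\rceil$. For $K\ge2L$ its order lies between $n^{-1/(2L+2)}$ and $n^{-1/(2L+4)}$. For $K\le L$ no polynomial rate is possible. The upper bounds are attained by a method which fits all batches at once. In contrast, no stepwise method built from binary adjustments attains any polynomial rate, whatever the number of batches and the order of the steps.

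## 1 Introduction

Mean centering, the empirical Bayes method of Johnson et al. (2007), and the adjustment of Benito et al. (2004) based on Distance Weighted Discrimination (DWD; Marron et al. (2007)) are widely used to remove batch effects. All of them face the same difficulty. If one batch holds more samples of some subtype than another, part of the difference between the batches is biological and should be kept. The subtype labels are usually unavailable, since finding them is often the purpose of combining the data.

With more than two batches there are two strategies. The first applies a binary adjustment repeatedly, as in Benito et al. (2004) and Haghverdi et al. (2018). The second treats all batches at once. Huang et al. (2010) introduced multiclass DWD (MDWD) for this purpose. They pointed out that stepwise results depend on the order of the steps, and argued that a simultaneous adjustment is preferable to combinations of binary ones. Their theory concerns the classifier rather than the adjustment. It leaves open whether treating the batches together gives information that no sequence of binary steps can reach, and how accurate the best adjustment can be.

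Theory for adjustment with unknown subtypes has mostly been parametric. Luo and Wei (2019) gave identifiability conditions in a Gaussian mixture model. Cao and Ma (2025) obtained minimax rates for Gaussian clusters whose separation tends to infinity. Their batch effects may depend on the cluster, so their model is not contained in ours. Nonparametric mixtures observed in several groups, without batch effects, were studied by Vandermeulen and Scott (2019) and Fan et al. (2026). The idea of aligning shifted signals so that they become low rank appears in Harshman et al. (2003) and Peng et al. (2012). None of these works bounds the error of the shifts uniformly over arbitrary subtype distributions.

This article gives such bounds, for additive effects and random subtype proportions, under one moment condition. The subtypes need not be separated, continuous, or even distinct. Uniformity asks for much more than identifiability, because the subtypes may approach any degenerate configuration as $n$ grows. With $L$ subtypes, a polynomial rate is possible exactly when there are more than $L$ batches. We find the exact rate for $L<K<2L$ and bracket it for $K\ge2L$. We also show that stepwise adjustment attains no polynomial rate.

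Our lower bounds use moment matching, and our upper bound uses a compactness argument. Both devices are familiar from finite mixtures with a known kernel, where the minimax rate for the mixing distribution is $n^{-1/(4L-2)}$ (Heinrich and Kahn (2018); Wu and Yang (2020)). Here there is no kernel to expand. The main new steps are a rescaling which turns every degenerating sequence of models into an exact problem about a nilpotent matrix, and a sharp bound on the dimension in which that problem has solutions.

Section 2 states the model. Section 3 describes stepwise and simultaneous adjustment, and Section 4 gives their rates. Section 5 contains examples and Section 6 a discussion. All proofs are in the Appendix.

## 2 Batch Adjustment with Unknown Subtypes

We describe the model for one gene and return to many genes in Section 4.2. Fix $K\ge2$ batches and $L\ge2$ subtypes. Subtype $l$ has an unknown distribution $F_l$ on the real line. We assume only that

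$$\int |z|^{4L}\,dF_l(z)\le1,\qquad l=1,\dots,L. \tag{1}$$

Batch $k$ has an unknown effect $b_k\in\mathbb R$ and an unobserved vector $\pi_k$ of subtype proportions. Given $\Pi=(\pi_1,\dots,\pi_K)$, we observe independent variables

$$X_{ki}=b_k+Z_{ki},\qquad Z_{ki}\sim\sum_{l=1}^L\pi_{kl}F_l,\qquad i=1,\dots,n. \tag{2}$$

The array $\Pi$ is random. Its law is known, does not depend on $(F,b)$, and has a density which is continuous and positive on the interior of the product of $K$ simplices. Independent Dirichlet vectors are an example.

No guarantee can hold for every $\Pi$. If $F_2$ is a translate of $F_1$, a batch drawn wholly from subtype 2 cannot be told from a shifted batch drawn wholly from subtype 1. Treating $\Pi$ as random says that the proportions were not tailored to the subtype distributions.

Only differences between batch effects matter for combining data, so we use the loss

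$$\Delta(\hat b,b)=\max_{j,k}\big|(\hat b_j-\hat b_k)-(b_j-b_k)\big|.$$

The minimax error at confidence level $1-\alpha$ is

$$R_n(\alpha)=\inf\Big\{\varepsilon:\ \text{some estimator satisfies }\sup_{F,b}P\big(\Delta(\hat b,b)>\varepsilon\big)\le\alpha\Big\}.$$

The probability is over $\Pi$ and the samples. Throughout, constants may depend on $K$, $L$, $\alpha$ and the law of $\Pi$, but not on $F$, $b$ or $n$.

Moving the batch means to a common point is not consistent in this model, since it also removes the differences between the biological means. With a single gene, the DWD and MDWD adjustments do exactly this.

## 3 Methodology

### 3.1 Stepwise adjustment

In One-Versus-One (OVO) adjustment, two batches are aligned first and move together afterwards. In One-Versus-The-Rest (OVR) adjustment, two batches move together until the last step, which aligns them. Suppose that the binary rule is unaffected by a common translation of its inputs. Then in both schemes the final relative position of some two batches is computed from those two batches alone.

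We allow a wider class. For each set $I$ of at most $L$ batches and each pair $j\ne k$ in $I$, let $\hat\theta_{I,j,k}$ be any statistic of the samples in $I$. We call $\hat b$ *stepwise* if there is such a family for which, on every data set,

$$\hat b_j-\hat b_k=\hat\theta_{I,j,k}\quad\text{for at least one triple }(I,j,k).$$

The triple may depend on all the data. Thus the definition covers OVO and OVR adjustment with any such binary rule and any way of choosing the order. If $K\le L$, every estimator is stepwise.

### 3.2 Simultaneous adjustment

Let $K>L$ and put

$$m=L+\Big\lceil\frac{L}{K-L}\Big\rceil=L+\Big\lfloor\frac{K-1}{K-L}\Big\rfloor,\qquad M=\max(m,L+2). \tag{3}$$

Then $M\le2L$, and $M=m$ when $K<2L$.

Represent a distribution by its moment vector $(EX^j/j!)_{j=0}^M$. Translation by $b$ multiplies this vector by $e^{bJ}$, where $J$ has ones just below the diagonal and zeros elsewhere. Let $\Psi$ be the matrix whose columns are the moment vectors of $F_1,\dots,F_L$. Batch $k$ then has moment vector $e^{b_kJ}\Psi\pi_k$. By (1), $\Psi$ lies in the set $\mathcal B$ of $(M+1)\times L$ matrices with a top row of ones and all entries in $[-1,1]$.

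We fit this low rank structure to the sample moments. An unrestricted fit could use a spare subtype to imitate a batch effect, so we exclude fits whose proportions are in special position relative to $\Psi$. Let $u$ be the vector of the $K(L-1)$ entries $\pi_{kl}$ with $l<L$. List the polynomials in $(\Psi,u)$ with integer coefficients as $p_1,p_2,\dots$. Write $\|\cdot\|$ for the largest absolute entry of a vector, or the largest absolute coefficient of a polynomial in $u$. Given positive numbers $\kappa_i$, let $\mathcal G_N$ be the set of pairs $(\Psi,\Pi)$ with $\Psi\in\mathcal B$ and

$$|p_i(\Psi,u)|\ge\kappa_i\,\|p_i(\Psi,\cdot)\|,\qquad i=1,\dots,N. \tag{4}$$

Choose $\kappa_i$ so that $P(|q(u)|<\kappa_i\|q\|)\le2^{-i-1}\alpha$ for every real polynomial $q$ of degree at most $\deg p_i$. Such a $\kappa_i$ exists, since otherwise a limit of polynomials of norm one would vanish with positive probability. Hence, for every $\Psi\in\mathcal B$ and every $N$,

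$$P\big((\Psi,\Pi)\in\mathcal G_N\big)\ge1-\alpha/2. \tag{5}$$

In particular, (4) places no restriction on the subtypes. The following deterministic inequality is the core of the paper.

**Theorem 1.** *Let $K>L\ge2$. There are finite $N$ and $C$ such that, for all $(\Psi,\Pi),(\Psi',\Pi')\in\mathcal G_N$ and all $\delta\in[-4,4]^K$,*

$$\max_{j,k}|\delta_j-\delta_k|^{M}\le C\max_k\big\|e^{\delta_kJ}\Psi\pi_k-\Psi'\pi_k'\big\|.$$

Fix this $N$. Let $\hat\mu_k$ be the sample moment vector of batch $k$, and put $\eta=\{2KM/(\alpha n)\}^{1/2}$. The *simultaneous estimator* is obtained from any solution of

$$(\hat\Psi,\hat\Pi)\in\mathcal G_N,\qquad \max_k\big\|e^{-\hat b_kJ}\hat\mu_k-\hat\Psi\hat\pi_k\big\|\le\eta. \tag{6}$$

The solution set is compact, so we may take its lexicographically smallest point. If it is empty, put $\hat b=0$. The adjusted data are $X_{ki}-\hat b_k$.

## 4 Theoretical Properties

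### 4.1 Rates of stepwise adjustment

**Theorem 2.** *In the model of Section 2, fix $a>0$ and $0<\beta<1$. For all sufficiently large $n$, every stepwise estimator satisfies*

$$\sup_{F,b}P\big(\Delta(\hat b,b)>n^{-a}\big)\ge1-\beta.$$

*In particular, if $K\le L$, then $n^aR_n(\alpha)\to\infty$ for every $a>0$ and $0<\alpha<1$.*

The proof shows that all the statistics $\hat\theta_{I,j,k}$ fail together. A better order of merging therefore cannot repair a stepwise method.

### 4.2 Rates of simultaneous adjustment

**Theorem 3.** *In the model of Section 2, let $K>L$ and define $m$ and $M$ by (3).*

*(a) For every $0<\alpha<1$ there is a constant $C$ such that, for $n\ge2KM/\alpha$, the estimator (6) satisfies*

$$\sup_{F,b}P\big(\Delta(\hat b,b)>Cn^{-1/(2M)}\big)\le\alpha.$$

*(b) There are $\alpha_0,c>0$ such that $R_n(\alpha)\ge cn^{-1/(2m)}$ for $0<\alpha<\alpha_0$ and all sufficiently large $n$.*

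*Consequently, for fixed $0<\alpha<\alpha_0$,*

$$R_n(\alpha)\asymp n^{-1/\{2L+2\lceil L/(K-L)\rceil\}}\qquad\text{if }L<K<2L,$$

$$n^{-1/(2L+2)}\lesssim R_n(\alpha)\lesssim n^{-1/(2L+4)}\qquad\text{if }K\ge2L.$$

Now suppose that there are $d$ genes, each following (1) and (2), and apply (6) gene by gene. By (a), the expected fraction of genes with error above $Cn^{-1/(2M)}$ is at most $\alpha$. This holds for any dependence between genes and any $d$, including $d\gg n$. The lower bounds for a given gene also hold for methods that use all genes, because the other genes may be constant.

A parameter count suggests the exponent. Making $K$ vectors of length $m$ have rank $L$ imposes $(K-L)(m-L)$ equations, and there are $K-1$ relative shifts. The value in (3) is the largest for which the equations do not outnumber the unknowns. This count says nothing about degenerate subtypes. Proposition 1 in the Appendix shows that no degeneration can raise the exponent above $\max(m,L+2)$.

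## 5 Examples

Table 1 gives the sample size exponents implied by Theorems 2 and 3.

**Table 1:** Exponent $\gamma$ such that worst case error $\varepsilon$ requires of order $\varepsilon^{-\gamma}$ samples per batch. An interval gives the proved bounds, and $\infty$ means that no polynomial suffices.

| | $K=3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$ | Stepwise, any $K$ |
|---|---|---|---|---|---|---|---|---|
| $L=2$ | 8 | [6, 8] | [6, 8] | [6, 8] | [6, 8] | [6, 8] | [6, 8] | $\infty$ |
| $L=3$ | $\infty$ | 12 | 10 | [8, 10] | [8, 10] | [8, 10] | [8, 10] | $\infty$ |
| $L=4$ | $\infty$ | $\infty$ | 16 | 12 | 12 | [10, 12] | [10, 12] | $\infty$ |
| $L=5$ | $\infty$ | $\infty$ | $\infty$ | 20 | 16 | 14 | 14 | $\infty$ |

The smallest design with a polynomial rate has $K=L+1$, and its exact rate is $n^{-1/(4L)}$. Further batches can improve the exponent itself, and for large $L$ they nearly halve it. The glioblastoma study in Huang et al. (2010) has seven batches and four subtypes. For a design of that shape the exact rate in our model is $n^{-1/12}$.

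## 6 Discussion

Under additive effects and random subtype proportions, treating more than $L$ batches together gives a polynomial rate for arbitrary subtypes satisfying (1), while stepwise adjustment gives none. This establishes a strong form of the advantage that Huang et al. (2010) attributed to simultaneous adjustment. The method which attains it uses higher moments and is not MDWD.

We have not found the exact exponent for $K\ge2L$. The remark after Proposition 1 shows that the algebraic bound $L+2$ cannot be lowered, so closing this gap needs a further idea.

The rates describe the worst case, and particular subtype distributions may be much easier. The constants $N$ and $C$ come from compactness and are not explicit. Although (6) is a finite system of polynomial inequalities whose size does not depend on $n$, we do not claim that it is a practical algorithm. Fast algorithms, an unknown $L$, and scale effects are natural next problems.

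## Appendix

We first prove two algebraic results. Let $T$ be a nilpotent linear map on a finite-dimensional real vector space $V$. A subspace *generates* $V$ if no proper $T$-invariant subspace contains it. For $x\ne0$, $T$ is a polynomial in $e^{xT}$, so a subspace invariant under $e^{xT}$ is $T$-invariant.

For subspaces $W$ and $U$, let $Y_U(x):W\to V/U$ send $w$ to $e^{xT}w+U$. Its entries are polynomials in $x$.

**Lemma 1.** *Suppose that $W$ generates $V$, that $\dim U\le\dim W=r$, and that $Y_U(x)$ has rank at most one for all $x$. If no hyperplane of $W$ is annihilated by all the maps $Y_U(x)$, then $\dim V\le r+2$.*

**Proof of Lemma 1:** The common kernel of the maps $Y_U(x)$ has codimension $\rho\ge2$ in $W$. Let $w_1,\dots,w_\rho$ span a complement of it. On some open interval write $Y_U(x)w_i=\ell_i(x)c(x)$, where the scalar functions $\ell_i$ and the nonvanishing vector function $c$ are analytic. The $\ell_i$ are linearly independent.

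Put $q=\dim V/U$. Since $W$ generates $V$, the values of $c$ span $V/U$. By the Wronskian criterion, $c,c',\dots,c^{(q-1)}$ are pointwise independent on a subinterval.

Let $\Theta$ send $v\in V$ to the function $x\mapsto e^{xT}v+U$. Its range contains

$$\Theta(T^jw_i)=(\ell_ic)^{(j)},\qquad 0\le j<q,\quad1\le i\le\rho.$$

These $q\rho$ functions are independent. Indeed, take a nontrivial linear relation and the largest $j$ occurring in it. The coefficient of $c^{(j)}$ would be a nontrivial combination of the $\ell_i$ that vanishes on an interval.

The kernel of $\Theta$ has dimension at least $r-\rho$. Hence

$$q\rho\le\dim V-r+\rho\le q+\rho.$$

As $\rho\ge2$, this gives $q\le2$, and so $\dim V\le r+2$. □

Call $P_1,\dots,P_K\in W$ *generic* if there are a subfield $\Bbbk\subset\mathbb R$, a number $\lambda>0$ and a basis of $V$ with the following properties:

- The matrix of $\lambda T$ has entries in $\Bbbk$.
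- The space $W$ has a basis with entries in $\Bbbk$.
- The $K\dim W$ coordinates of the $P_k$ in that basis of $W$ are algebraically independent over $\Bbbk$.

Any $\dim W$ of the points then form a basis of $W$. Also, each permutation of the points is induced by a $\Bbbk$-automorphism of the field generated by their coordinates. So rank conditions involving $T$, $W$ and the points are unchanged by relabeling the points. We call this property *symmetry*.

**Proposition 1.** *Let $K>L\ge2$. Let $W$ and $W'$ have dimension at most $L$, and let each generate $V$. Suppose that $P_1,\dots,P_K\in W$ are generic, that $y_1,\dots,y_K\in W'$ are generic, and that*

$$y_k=e^{x_kT}P_k,\qquad k=1,\dots,K,$$

*where the real numbers $x_k$ are not all equal. Then $\dim V\le M$.*

**Proof of Proposition 1:** The hypotheses are symmetric in $W$ and $W'$, so assume $r=\dim W\ge r'=\dim W'\ge1$. Use the field $\Bbbk$ and the basis attached to the $P_k$, and rescale $T$ and the $x_k$ so that $\lambda=1$. Applying $e^{-x_1T}$ to $W'$ and the $y_k$ preserves their genericity, so we may assume $x_1=0$.

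*Step 1: Differentiation.* We differentiate at a generic point, as in Terracini's classical lemma. A $\Bbbk$-derivation is an additive map $\partial:\mathbb R\to\mathbb R$ which obeys the product rule and vanishes on $\Bbbk$. We use two standard facts (Lang (2002), Chapter VIII). The values of $\partial$ on elements algebraically independent over $\Bbbk$ can be prescribed freely. A derivation which vanishes on a subfield also vanishes on every element algebraic over it.

Apply derivations to vectors coordinatewise. Then $\partial W\subset W$, and $(\partial P_1,\dots,\partial P_K)$ ranges over all of $W^K$. The vectors $\xi=(\partial x_1,\dots,\partial x_K)$ have $\xi_1=0$. They form a space whose dimension $h$ is the transcendence degree of $\Bbbk(x_1,\dots,x_K)$ over $\Bbbk$.

Write a bar for images in $\bar V=V/W'$. Define $Z:W'\to\bar V$ by $Zy=\overline{Ty}$, and put

$$s=\operatorname{rank}Z,\quad z_k=Zy_k,\quad E_k=\overline{e^{x_kT}W},\quad a_k=\dim E_k,\quad B_k=W'\cap e^{x_kT}W.$$

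Since $\dim B_k=r-a_k$, the codimension of $B_k$ in $W'$ is at most $a_k$.

Each derivation defines a map $A:W'\to\bar V$ by $Ay=\overline{\partial y}$. This map is $\mathbb R$-linear, because $(\partial c)y\in W'$ for every scalar $c$. The resulting pairs $(\xi,A)$ form a vector space $\mathcal T$. From

$$\partial(e^{x_kT}w)=\xi_kTe^{x_kT}w+e^{x_kT}\partial w$$

we obtain

$$(A-\xi_kZ)B_k\subset E_k,\qquad v_k:=Ay_k-\xi_kz_k=\overline{e^{x_kT}\partial P_k}. \tag{7}$$

Thus $(\xi,A)\mapsto(v_1,\dots,v_K)$ maps $\mathcal T$ onto $E_1\times\dots\times E_K$. In particular,

$$\dim\mathcal T\ge\sum_ka_k. \tag{8}$$

*Step 2: Two dimension bounds.* Let $C_k$ be the space of all $v\in\bar V$ for which some $\xi\in\mathbb R^K$ and some linear map $A:W'\to\bar V$ satisfy

$$Ay_j=\xi_jz_j\quad(j\ne k),\qquad Ay_k=\xi_kz_k+v.$$

Here $(\xi,A)$ need not belong to $\mathcal T$. Step 1 gives $E_k\subset C_k$. The $y_j$ with $j\ne k$ span $W'$, so such an $A$ has range in $ZW'$, and $C_k\subset ZW'$.

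Put $S=\sum_ke^{x_kT}W$. Then $S\supset W'$ and $\bar S=\sum_kE_k$. We have

$$\dim S\le r'+s,\qquad \dim S\le r'+h. \tag{9}$$

The first bound follows from $E_k\subset ZW'$. For the second, choose a relation $\sum_k c_ky_k=0$ with every $c_k\ne0$. One exists because each $y_k$ is in the span of the others. By (7), $\sum_k c_kv_k=-\sum_k c_k\xi_kz_k$. The left side ranges over $\bar S$, and the right side over a space of dimension at most $h$.

The spaces $C_k$ depend only on $T$, $W'$ and the generic points $y_j$. By symmetry, the inclusion $z_j\in C_k$ holds either for no pair $j\ne k$ or for all such pairs. Steps 3 and 4 treat these two cases.

*Step 3: No inclusion holds.* We show that $\dim V\le r+2$.

Suppose first that some $a_j=0$. Then $W'=e^{x_jT}W$. Choose $k$ with $x=x_k-x_j\ne0$, so that $e^{xT}P_k\in W$. Differentiation gives

$$e^{xT}\{\partial P_k+(\partial x)TP_k\}\in W.$$

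As $\partial P_k\in W$ is arbitrary, $Y_W(x)$ has rank at most one, and it vanishes if $x$ is algebraic over $\Bbbk$. If it vanishes, then $W$ is $T$-invariant and $V=W$. Otherwise $x$ is transcendental, so the $2\times2$ minors of $Y_W(\cdot)$ vanish identically. The common kernel of $Y_W(\cdot)$ is a proper subspace of $W$ defined over $\Bbbk$, and so it does not contain $P_k$. It is therefore strictly smaller than the hyperplane $\ker Y_W(x)$, which does contain $P_k$. Lemma 1 applies.

Suppose now that every $a_k\ge1$. If $K=r'+1$, the $y_j$ with $j\ne k$ form a basis, and $y_k$ has nonzero coordinates in it. This would give $z_j\in C_k$. Hence $K\ge r'+2$. Put

$$I_1=\{2,\dots,r'+1\},\qquad I_2=\{r'+2,\dots,K\}.$$

Choose a linear functional $\varphi$ on $\bar V$ which vanishes on $C_1$ and has $\varphi(z_j)\ne0$ for all $j\ne1$.

For $(\xi,A)\in\mathcal T$, the functional $\varphi A$ vanishes on $B_1$, by (7) and $\xi_1=0$. So the requirement $\varphi A=0$ imposes at most $a_1$ linear conditions on $\mathcal T$. The requirements $v_j=0$ for $j\in I_1$ impose at most $\sum_{j\in I_1}a_j$ more. By (8), the solutions form a space $\mathcal T_0$ of dimension at least $\sum_{j\in I_2}a_j$.

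On $\mathcal T_0$ we have $\xi_j\varphi(z_j)=\varphi(Ay_j)=0$ for $j\in I_1$. Hence $\xi_j=0$ and $Ay_j=0$ for these $j$, and therefore $A=0$. It follows that

$$\sum_{j\in I_2}a_j\le\dim\mathcal T_0\le|I_2|.$$

Thus $a_j=1$ for all $j\in I_2$, and some derivation has $A=0$ and $\partial x_j\ne0$ for some $j\in I_2$.

The condition $A=0$ means that $\partial W'\subset W'$. So $\partial$ annihilates the reduced echelon basis of $W'$, and $W'$ is defined over the field $\ker\partial$. The number $x_j$ is transcendental over this field, and $Y_{W'}(x_j)$ has rank one. Therefore $Y_{W'}(x)$ has rank at most one for all $x$.

Each $Y_{W'}(x_k)$ is nonzero and annihilates $P_k$. A hyperplane annihilated by all these maps would thus contain every $P_k$, which is impossible. Lemma 1 applies again.

*Step 4: Every inclusion holds.* Now $C_k=ZW'$ for all $k$. So the map $(\xi,A)\mapsto(Ay_k-\xi_kz_k)_k$ takes $\mathbb R^K\times\operatorname{Hom}(W',ZW')$ onto $(ZW')^K$. Its kernel contains $((1,\dots,1),Z)$. Hence $Ks\le K+r's-1$, and (9) gives

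$$\dim S\le r'+\Big\lfloor\frac{K-1}{K-r'}\Big\rfloor\le m.$$

We are done if $S=V$, so assume $S\ne V$.

Relabel so that $x_2,\dots,x_{h+1}$ are algebraically independent over $\Bbbk$. Put $U_j=\sum_{k\le j+1}e^{x_kT}W$ for $0\le j\le h$. If $U_j=U_{j-1}$, the transcendence of $x_{j+1}$ over $\Bbbk(x_1,\dots,x_j)$ gives $e^{xT}W\subset U_{j-1}$ for every $x$. Then $U_{j-1}=V$, contrary to our assumption. So the dimensions increase strictly, and by (9),

$$r+h\le\dim U_h\le\dim S\le r'+h\le r+h.$$

Thus $r=r'$, $\dim\bar S=h$, and $\dim U_j=r+j$. If $h=0$, then $S=W$ is invariant under some $e^{x_kT}$ with $x_k\ne0$, which forces $S=V$. Hence $h\ge1$. Since $\dim U_1=r+1$ and $x_2$ is transcendental, $Y_W(x)$ has rank at most one for all $x$.

By Lemma 1, it remains to treat the case in which a hyperplane $W_0\subset W$ satisfies $e^{xT}W_0\subset W$ for all $x$. The invariant subspace generated by $W_0$ lies in $W$. It cannot equal $W$, because $W\ne V$. So $W_0$ is invariant. It is the common kernel of $Y_W(\cdot)$, so it is defined over $\Bbbk$ and contains no $P_k$. Therefore

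$$e^{x_kT}W=W_0+\mathbb Ry_k,\qquad E_k=\bar S,\qquad a_k=h.$$

An element of $\mathcal T$ is determined by $\xi$ and $v_1,\dots,v_{r'}$. So (8) gives $Kh\le h+r'h$. This forces $K=L+1$ and $r=r'=L$, in which case $M=2L$.

The quotient $V/W_0$ is generated by $P_1$. Identify it with $\mathbb R[t]/(t^q)$, with $T$ acting as multiplication by $t$. Since $\dim V=L-1+q$, it suffices to show that $q\le L$. The image of $y_k$ is a nonzero multiple of $e^{x_kt}$.

If the $x_k$ are distinct, the linear dependence of the $L+1$ vectors $y_k$ gives $q\le L$, by the Vandermonde determinant.

Otherwise two of the $x_k$ are equal. As $T^{L-1}W_0=0$, each $T^{L-1}y_k$ is a nonzero scalar times $e^{x_kT}p$, where $p=T^{L-1}P_1$. So two of the vectors $T^{L-1}y_k$ are dependent, and by symmetry any two are. Hence $p$ and $e^{xT}p$ are dependent for some $x\ne0$. Since $T$ is nilpotent, this implies $Tp=0$. Thus $T^LP_1=0$ and $q\le L$. □

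**Remark.** The term $L+2$ is needed for every $K$. Let $T_0$ be nilpotent on $\mathbb R^2$, with $T_0w\ne0$. Take

$$V=\mathbb R^2\otimes\mathbb R^2,\quad T=T_0\otimes I+I\otimes T_0,\quad W=w\otimes\mathbb R^2,\quad W'=\mathbb R^2\otimes w.$$

Then $e^{xT}\{w\otimes(w-xT_0w)\}=(w+xT_0w)\otimes w$. Algebraically independent values of $x$ and of scalar multipliers give an example with $L=2$ and $\dim V=4$. For larger $L$, add to $V$, $W$ and $W'$ a common summand $\mathbb R^{L-2}$ on which $T=0$.

**Proof of Theorem 1:** Suppose that the theorem fails. Then for each $\nu$ there are $(\Psi,\Pi),(\Psi',\Pi')\in\mathcal G_\nu$ and $\delta\in[-4,4]^K$ such that

$$D=\max_{j,k}|\delta_j-\delta_k|>0,\qquad \max_k\|e^{\delta_kJ}\Psi\pi_k-\Psi'\pi'_k\|=o(D^M) \tag{10}$$

as $\nu\to\infty$. We suppress the index $\nu$ and pass to subsequences freely. Let $\Pi\to\Pi_*$ and $\Pi'\to\Pi'_*$.

*Step 1: The limiting proportions are algebraically independent.* By a diagonal argument, assume that each integer polynomial in $\Psi$ is eventually zero or eventually nonzero. Assume also that each ratio of such polynomials with eventually nonzero denominator converges in $[-\infty,\infty]$. The finite limits form a countable field $\Bbbk_0$.

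The free entries $u_*$ of $\Pi_*$ are algebraically independent over $\Bbbk_0$. To see this, let $q$ be a nonzero polynomial over $\Bbbk_0$. Write its coefficients as $\lim f_a(\Psi)/f(\Psi)$, using a common denominator. The polynomial $\sum_af_a(\Psi)u^a$ is one of the $p_i$. Dividing (4) by $|f(\Psi)|$ and taking limits gives $|q(u_*)|\ge\kappa_i\|q\|>0$.

The same holds for $\Pi'_*$ and the field $\Bbbk'_0$ obtained from $\Psi'$.

*Step 2: Rescaling.* We borrow the normalization of controllability matrices from linear systems theory (Hazewinkel and Kalman (1976)). Consider

$$\mathcal K=[\Psi,\ DJ\Psi,\ \dots,\ (DJ)^M\Psi].$$

If $\psi$ is the first column of $\Psi$, the matrix $[\psi,J\psi,\dots,J^M\psi]$ is unit lower triangular with bounded entries. Its inverse is therefore bounded. In particular, $\mathcal K$ has rank $M+1$.

Let $G$ consist of $M+1$ columns of $\mathcal K$ with the largest absolute determinant. We may assume that their positions do not depend on $\nu$. By Cramer's rule, all entries of $G^{-1}\mathcal K$ lie in $[-1,1]$. Applying this to the columns $D^jJ^j\psi$, and using $D\le8$, gives

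$$G^{-1}=O(D^{-M}). \tag{11}$$

Each column of $DJG$ is zero or a column of $\mathcal K$. So we may assume that

$$G^{-1}DJG\to T,\qquad G^{-1}\Psi\to H,\qquad(\delta_k-\delta_1)/D\to x_k.$$

The matrix $T$ is nilpotent, and the $x_k$ are not all equal. The matrix $[H,TH,\dots,T^MH]$ contains the identity as a submatrix. Thus $W=\operatorname{range}H$ generates $V=\mathbb R^{M+1}$.

Multiply the residuals in (10) by $G^{-1}e^{-\delta_1J}$. By (11), the products tend to zero. The vectors $\pi'_{*1},\dots,\pi'_{*L}$ are linearly independent by Step 1. It follows that $G^{-1}e^{-\delta_1J}\Psi'$ has a limit $H'$, and that

$$e^{x_kT}H\pi_{*k}=H'\pi'_{*k},\qquad k=1,\dots,K. \tag{12}$$

The vectors $H\pi_{*k}$ span $W$, so (12) shows that $W'=\operatorname{range}H'$ also generates $V$.

*Step 3: Fields of definition.* We claim that, for some $\lambda>0$ and in some basis, $\lambda T$ and $H$ have entries algebraic over $\Bbbk_0$.

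Choose a set $I_0$ of $M+1$ independent columns of $[H,TH,\dots,T^MH]$. Let $R_I$ be the ratio of the maximal minor on columns $I$ to that on $I_0$. The factor $\det G$ cancels in these ratios, so

$$R_I=\lim D^{w_I}f_I(\Psi)/f_{I_0}(\Psi)$$

for some integers $w_I$ and integer polynomials $f_I$. Replacing $T$ by $\lambda T$ amounts to replacing $D$ by $\lambda D$ in this formula.

If $w_I=0$ whenever $R_I\ne0$, then every $R_I$ lies in $\Bbbk_0$. Otherwise choose $I'$ with $w_{I'}\ne0$ and $R_{I'}\ne0$, and choose $\lambda$ to make $R_{I'}=\pm1$. For each nonzero $R_I$, the powers of $\lambda D$ cancel in $R_I^{w_{I'}}R_{I'}^{-w_I}$. This number therefore lies in $\Bbbk_0$, and $R_I$ is algebraic over $\Bbbk_0$.

In the basis formed by the columns $I_0$, each entry of $H$ and $\lambda T$ is zero or of the form $\pm R_I$, by Cramer's rule. This proves the claim. The same argument applies to $T$, $H'$ and $\Bbbk'_0$, with $e^{\delta_1J}G$ in place of $G$.

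*Step 4: Conclusion.* Choose real numbers $\sigma_1,\dots,\sigma_K$ algebraically independent over the countable field generated by $\Bbbk_0$, $\Bbbk'_0$, $\Pi_*$ and $\Pi'_*$. The $KL$ entries of the vectors $\sigma_k\pi_{*k}$ are algebraically independent over $\Bbbk_0$, and hence over its algebraic closure in $\mathbb R$. By Step 3, $H$ is a surjection onto $W$ defined over that closure. So the points $P_k=\sigma_kH\pi_{*k}$ are generic in $W$. Likewise the points $y_k=\sigma_kH'\pi'_{*k}$ are generic in $W'$.

By (12) and Proposition 1, $M+1=\dim V\le M$, a contradiction. □

The lower bounds use the following construction. For an integer $\omega\ge2$, let $\mathbb A$ be the affine space of polynomials $\psi=\sum_{j<\omega}\psi_jt^j$ with $\psi_0=1$. Products are taken modulo $t^\omega$. Let $g$ be a centered logistic density with $\int|z|^{4L}g\le1/2$, and put

$$f_\psi=\sum_{j<\omega}\psi_j(-\varepsilon)^jg^{(j)}.$$

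For $\Gamma=(\Gamma_1,\dots,\Gamma_L)\in\mathbb A^L$ and $x\in\mathbb R^K$, give subtype $l$ the density $f_{\Gamma_l}$ and set $b=\varepsilon x$. Define

$$\Phi(\Gamma,\Pi,x)=(e^{x_kt}\,\Gamma\pi_k)_{k\le K}\in\mathbb A^K.$$

For $y\in\mathbb A^K$, let $Q_y$ be the law of independent samples of size $n$ from $f_{y_1},\dots,f_{y_K}$.

**Lemma 2.** *Let $(\Gamma,x)$ range over a bounded set, and let $\gamma>0$. There is $c>0$ such that the following holds for $\varepsilon=cn^{-1/(2\omega)}$. All the functions $f_\psi$ used above are densities, and (1) holds. Given $(\Gamma,\Pi,x)$, the law of the data is within $\gamma$ of $Q_{\Phi(\Gamma,\Pi,x)}$ in total variation.*

**Proof of Lemma 2:** The logistic density satisfies $|g^{(j)}(z+v)|\le C_jg(z)$ for $|v|\le1$. So for bounded $\psi$ and small $\varepsilon$ we have $g/2\le f_\psi\le2g$ and $\int f_\psi=1$. This gives (1).

Batch $k$ has density $f_{\Gamma\pi_k}(z-\varepsilon x_k)$. With $y=\Phi(\Gamma,\Pi,x)$, Taylor's theorem gives

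$$|f_{\Gamma\pi_k}(z-\varepsilon x_k)-f_{y_k}(z)|\le C\varepsilon^\omega g(z).$$

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence. For the full data it is therefore at most $2KnC^2\varepsilon^{2\omega}=2KC^2c^{2\omega}$. Pinsker's inequality completes the proof. □

**Proof of Theorem 2:** Choose $\omega$ with $1/(2\omega)<a$, and put $\gamma=\beta/(4K^22^K)$. Draw $\Gamma$ uniformly from a ball in $\mathbb A^L$ and $x$ uniformly from $[0,\rho]^K$, independently of each other and of $\Pi$.

Let $|I|\le L$. The vectors $\pi_k$, $k\in I$, are almost surely linearly independent. Hence $(\Gamma\pi_k)_{k\in I}$ has a density on $\mathbb A^{|I|}$. Multiplication by $e^{x_kt}$ is an invertible affine map of $\mathbb A$ which tends to the identity as $x_k\to0$. Such changes of variable act continuously on $L^1$. So we can fix $\rho>0$ such that, for every $I$ and every $x\in[0,\rho]^K$, the laws of

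$$(e^{x_kt}\Gamma\pi_k)_{k\in I}\qquad\text{and}\qquad(\Gamma\pi_k)_{k\in I}$$

are within $\gamma$ in total variation.

Take $\varepsilon$ from Lemma 2. The joint law of $x$ and the samples in $I$ is then within $2\gamma$ of a law under which $x$ is uniform and independent of those samples. The density of $x_j-x_k$ is at most $1/\rho$. Therefore

$$P\big(|\hat\theta_{I,j,k}-(b_j-b_k)|\le\gamma\rho\varepsilon\big)\le4\gamma.$$

There are at most $K^22^K$ triples. With probability at least $1-\beta$, all their errors exceed $\gamma\rho\varepsilon$, which is larger than $n^{-a}$ for large $n$. This probability is an average over $(F,b)$, so the bound holds for the supremum. The last assertion follows because $a$ and $\beta$ are arbitrary. □

**Proof of Theorem 3:** (a) The vector $e^{-b_kJ}\hat\mu_k$ consists of the sample moments of the $Z_{ki}$. Given $\Pi$, its mean is $\Psi\pi_k$. By (1) and $M\le2L$, each of its $M$ random entries has variance at most $1/n$. By Chebyshev's inequality and (5), the true parameters solve (6) with probability at least $1-\alpha$.

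On this event put $\delta=b-\hat b$. Since $\eta\le1$, the first moment constraints place both $b_k$ and $\hat b_k$ within 2 of the sample mean of batch $k$. So $|\delta_k|\le4$, and

$$\|e^{\delta_kJ}\Psi\pi_k-\hat\Psi\hat\pi_k\|\le(e^4+1)\eta.$$

Theorem 1 gives $\Delta(\hat b,b)^M\le C(e^4+1)\eta$, as required.

(b) Take $\omega=m$ and put $s=m-L$. We construct two points with the same image under $\Phi$, at both of which the derivative of $\Phi$ is surjective.

By (3), $1+(K-L)(s-1)\le L$. So there are sets $I_1,\dots,I_{K-L}\subset\{1,\dots,L\}$ of size $s$ which all contain 1 and are otherwise disjoint. Define

$$P_l=e^{lt},\quad x^*_l=-l\quad(l\le L),\qquad P_{L+i}=\frac1s\sum_{l\in I_i}e^{lt},\quad x^*_{L+i}=0.$$

The points $P_1,\dots,P_L$ are affinely independent in $\mathbb A$. Let $\Gamma^*$ list the vertices of a simplex in their affine hull which contains them in its relative interior. Then $P_k=\Gamma^*\pi_k^*$, with every $\pi^*_k$ interior.

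The image $y^*=\Phi(\Gamma^*,\Pi^*,x^*)$ has $y_1^*=y_2^*=1$. Interchanging batches 1 and 2 therefore gives a second preimage of $y^*$. The value of $x_1-x_2$ is $1$ at the first preimage and $-1$ at the second.

It suffices to check surjectivity at the first point. After removing the invertible factors $e^{x_k^*t}$, the derivative is

$$(\dot\Gamma,\dot\Pi,\xi)\longmapsto(\dot\Gamma\pi^*_k+\Gamma^*\dot\pi_k+\xi_ktP_k)_{k\le K}.$$

Here the entries of $\dot\Gamma$ have zero constant term, and each $\dot\pi_k$ sums to zero.

Identify functionals on $\mathbb R[t]/(t^m)$ with polynomials $q$ of degree less than $m$, through $\langle q,t^j\rangle=q^{(j)}(0)$. Then $\langle q,e^{at}\rangle=q(a)$ and $\langle q,te^{at}\rangle=q'(a)$. Functionals on the tangent space of $\mathbb A$ correspond to polynomials modulo constants. Suppose that $(q_1,\dots,q_K)$ annihilates the range of the derivative.

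Varying $\dot\pi_k$ shows that $q_k$ takes the same value at $1,\dots,L$. Subtract that value, so that $q_k$ vanishes at these points. Varying $\dot\Gamma$ shows that $\sum_k\pi^*_{kl}q_k$ is constant, and hence zero, for each $l$. The vectors $\pi^*_1,\dots,\pi^*_L$ form a basis, and $\pi^*_{L+i}=s^{-1}\sum_{l\in I_i}\pi_l^*$. Therefore

$$q_l=-\frac1s\sum_{i:\,l\in I_i}q_{L+i},\qquad l\le L. \tag{13}$$

Varying $\xi$ gives $q_l'(l)=0$ for $l\le L$, and $\sum_{l\in I_i}q'_{L+i}(l)=0$ for each $i$.

If $l\in I_i$ and $l\ne1$, the sum in (13) has one term, so $q'_{L+i}(l)=0$. It follows that $q'_{L+i}(1)=0$ as well. Thus $q_{L+i}$ has $L+s=m$ zeros, counted with multiplicity, and must vanish. By (13), every $q_k$ vanishes. This proves surjectivity.

Now define two priors by drawing $(\Gamma,x)$ uniformly from small balls around its values at the two preimages. Choose the balls so that $x_1-x_2>1/2$ under the first prior and $x_1-x_2<-1/2$ under the second. Under both, $\Pi$ is independent of $(\Gamma,x)$ and has its given law.

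The density of $\Pi$ is bounded below near the two interior points. By the submersion theorem, both laws of $\Phi(\Gamma,\Pi,x)$ dominate a positive multiple of Lebesgue measure near $y^*$. So they dominate a common measure of mass $p>0$, where $p$ does not depend on $n$.

Apply Lemma 2 with $\gamma=p/4$. For any test between the two priors, the error probabilities then sum to at least $p/2$. Use the test based on the sign of $\hat b_1-\hat b_2$. Whenever it errs, $\Delta(\hat b,b)>\varepsilon/2$. Hence every estimator satisfies

$$\sup_{F,b}P\big(\Delta(\hat b,b)>\varepsilon/2\big)\ge p/4.$$

Since $\varepsilon$ is a constant multiple of $n^{-1/(2m)}$, part (b) follows with $\alpha_0=p/4$. □
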